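# A cube-root law for evaluating discriminatory accuracy of risk models in two-phase studies

Claude

*Autonomous unpublished manuscript*

## Summary

Studies that validate a risk model often measure some of its risk factors only on a second-phase sample. Pal Choudhury, Chaturvedi and Chatterjee (2017) used partial risk-scores to estimate the Area Under the Curve (AUC) in such studies and gave an asymptotic influence function representation. We replace it by a finite-sample theorem whose remainder has optimal order. Let $N$ and $n$ be the cohort size and the effective second-phase size, each minimized over cases and controls. Given any augmentation of inverse probability weighting, with first-order variance $V$, we construct an unbiased estimator whose standard deviation lies between $\sqrt V$ and $\sqrt V+4n^{-3/2}$. This holds for every population and any number of risk factors, without smoothness assumptions or tuning. A lower bound built from nontransitive dice shows that no estimator improves the order $n^{-3/2}$ once $N$ exceeds a constant multiple of $n^2$. It follows that the first-order variance is uniformly attainable if and only if $n$ grows faster than $N^{1/3}$. We also give an estimator that learns the best augmentation from the partial risk-score, and consistent variance estimates for both estimators.

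## 1. Introduction

The discriminatory accuracy of a risk prediction model is usually summarized by the AUC, the probability that a case has a larger risk-score than a control. In a validation cohort, a costly biomarker may be available only for a sub-sample chosen according to disease status and other covariates. The full risk-score is then known for few subjects, while the part of it that involves inexpensive covariates is known for everyone.

Inverse probability weighted (IPW) estimators correct for the selection (Horvitz and Thompson, 1952; Huang, 2016) but ignore this partial information. Pal Choudhury *and others* (2017) recovered some of it by imputing case-control comparisons within categories of the partial risk-score. Their Theorem 2.1 gives an influence function representation with remainder $o_p(N^{-1/2})$, for a fixed population and fixed sampling probabilities. Its derivation treats conditioning on a category as equivalent to conditioning on the score. It also requires a restriction on the design, as we show in Section 4.

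First-order efficiency in this problem is well understood. Robins *and others* (1994) developed augmented IPW estimation, and Schisterman and Rotnitzky (2001) applied it to multi-sample U-statistics. For equal sampling probabilities, Kim *and others* (2024) proved efficiency and Berry–Esseen bounds for cross-fitted U-statistics. They also treated degenerate kernels by a second-order augmentation that relies on estimating a conditional distribution. Wang *and others* (2026) augment with comparisons of fixed predictions under unequal sampling, Zhang *and others* (2026) calibrate pair weights to the phase-I AUC, and Xu and Tan (2026) allow censoring. For means, Leluc *and others* (2023) and Blanchet *and others* (2023) obtained optimal rates with nearest neighbor control variates when the noise is small or absent. To our knowledge, it has not been determined how closely the first-order variance of the AUC can be approached uniformly over populations.

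For a mean, the augmented estimator with a given working function has exactly its first-order variance. The AUC is an average over pairs, and the usual augmented estimator carries a further error of order $1/n$. This error dominates when the cohort is large and the phase-I covariates explain nearly all of the risk-score, which is when a small second phase is most attractive.

In this article, we show that the unavoidable cost of pairing is of order $n^{-3/2}$. The upper bound uses the ordering of risk-scores: two nearby case scores give different comparisons only if a control score falls between them. The pairwise error is therefore controlled by the first-order variance itself, and no conditional distribution has to be estimated consistently. The matching lower bound applies to all estimators, biased or not, even when the working functions are supplied in advance.

Section 2 defines the estimators and states their properties. Section 3 gives the lower bound and the cube-root law. Section 4 contains two exact illustrations, and Section 5 discusses limitations. Proofs are in the Supplementary Materials.

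## 2. Methods

Consider independent samples of $N_1$ cases and $N_0$ controls, and put $N=\min(N_1,N_0)$. Within group $d\in\{1,0\}$, the triples $(Z_{di},S_{di},R_{di})$ are independent copies of $(Z_d,S_d,R_d)$. The phase-I covariates $Z_d$ are always observed and determine the partial risk-score $S_{d,obs}$. The full risk-score $S_d$ is observed only if $R_d=1$. We assume that
$$P[R_d=1\mid Z_d,S_d]=\pi_d(Z_d),$$
where $\pi_d$ is known and $\inf\pi_d>0$. The populations and the sampling probabilities may change with the sample sizes.

Let $F_d$ be the distribution of $S_d$, and $\Delta_d$ the unit mass at $S_d$. For finite signed measures write $\langle\mu,\nu\rangle=\iint I(s>t)\,\mu(ds)\,\nu(dt)$. The AUC and the placement values are
$$\delta_0=\langle F_1,F_0\rangle,\qquad U_1=\langle\Delta_1,F_0\rangle,\qquad U_0=\langle F_1,\Delta_0\rangle .$$
Put $\xi_d=R_d/\pi_d-1$ and $o_d=1/\pi_d-1$. Define the effective second-phase sizes
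$$n_d=N_d(\inf\pi_d)\frac{E[o_d]}{\sup o_d},\qquad n=\min(n_1,n_0),$$
with $n_d=N_d$ if $\pi_d\equiv1$, and assume $n>0$. Under simple case-control sampling, $n_d=N_d\pi_d$ is the expected number selected. It has the same order whenever $\pi_d\le 1/2$ varies by a bounded factor.

A pair $f=(f_1,f_0)$ of *working functions* of $Z$, with values in $[0,1]$, gives the augmented IPW influence function
$$\phi_d(f)=U_d-\delta_0+\xi_d\{U_d-f_d(Z_d)\}.\tag{2.1}$$
The corresponding first-order variance is
$$V(f)=\sum_{d=0}^1\{V_d^{I}+V_d^{II}(f)\},\qquad V_d^{I}=\frac{Var[U_d]}{N_d},\qquad V_d^{II}(f)=\frac{E[o_d(U_d-f_d)^2]}{N_d}.\tag{2.2}$$
The choice $f_d\equiv\delta_0$ corresponds to the IPW estimator. Category means of $U_d$ give the influence function of Pal Choudhury *and others* (2017), when $\pi_d$ is constant within categories. The minimum $V_*$ of (2.2) is attained at $f_d^*=E[U_d\mid Z_d]$ and is the semiparametric efficiency bound (Robins *and others*, 1994).

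Our estimators give each subject an imputed distribution $Q_{di}$ for its full risk-score. Choose a scalar index $A_d$, which is a function of $Z_d$, and an integer $k_d\ge1$. Within each group, proceed as follows.

1. Mark each second-phase subject as a *donor*, independently, with probability $(o_d/\pi_d)/\sup(o_d/\pi_d)$. If $\pi_d$ is constant, all of them are donors.
2. Place the labels $1,\dots,N_d$ on a circle. The *window* of subject $i$ consists of the next $\lfloor (N_d-1)/2\rfloor$ labels. Sort subject $i$ together with the $M$ donors in its window by $A_d$. Break ties using independent uniform variables, one per subject.
3. Cut this list into consecutive strata of $k_d+1$ members, adding any leftover members to the last stratum. If $M<k_d$, use a single stratum.
4. Let $Q_{di}$ be the empirical distribution of the full risk-scores of the other members of the stratum of $i$. Put $Q_{di}=0$ if $M=0$ or $\pi_d\equiv 1$.

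The weights $o_d/\pi_d$ are the variance-minimizing regression weights of Cao *and others* (2009), and the windows are a form of cross-fitting (Newey and Robins, 2018). Define the *pair-corrected estimator*
$$\hat\delta_f=\frac1{N_1N_0}\sum_{i,j}\Big\{\frac{R_{1i}R_{0j}}{\pi_{1i}\pi_{0j}}I(S_{1i}>S_{0j})-\xi_{1i}f_1(Z_{1i})-\xi_{0j}f_0(Z_{0j})-\xi_{1i}\xi_{0j}\langle Q_{1i},Q_{0j}\rangle\Big\},\tag{2.3}$$
where $\pi_{di}=\pi_d(Z_{di})$. The first three terms form the usual augmented estimator. Our main result describes the effect of the fourth.

**THEOREM 2.1** Let $f$ be any pair of working functions. Take $k_1=k_0=1$ and any indices such that $f_d$ is a monotone function of $A_d$, for example $A_d=f_d(Z_d)$. For every population and every design as above,
$$\hat\delta_f-\delta_0=\frac1{N_1}\sum_{i=1}^{N_1}\phi_{1i}(f)+\frac1{N_0}\sum_{j=1}^{N_0}\phi_{0j}(f)+\rho,\tag{2.4}$$
where $\rho$ has mean zero, is uncorrelated with both sums, and satisfies
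$$E[\rho^2]\le 3n^{-3/2}\sqrt{V(f)}+12n^{-3}.\tag{2.5}$$
In particular, $\hat\delta_f$ is unbiased and
$$\sqrt{V(f)}\le\sqrt{Var[\hat\delta_f]}\le\sqrt{V(f)}+4n^{-3/2}.$$

The working functions can be fitted by any method. Suppose that $N_1$ and $N_0$ are multiples of three, and split each group into three equal folds. Compute (2.3) on fold $l$ with working functions $\hat f$ fitted to fold $l+1$ modulo 3, using $\hat f_d$ as the index. Let $\hat\delta_{CF}$ be the average of the three estimates.

**COROLLARY 2.2** For every fitting algorithm, $\hat\delta_{CF}$ is unbiased and
$$\sqrt{Var[\hat\delta_{CF}]}\le\Big(V_*+\sum_d\frac{E[o_d(\hat f_d-f_d^*)^2]}{N_d}\Big)^{1/2}+12n^{-3/2},$$
where the expectation is over the fit and an independent subject.

The partial risk-score makes a separate fit unnecessary. Take $A_d=S_{d,obs}$ and define the *stratified estimator* by
$$\nu_{di}=Q_{di}+\frac{R_{di}}{\pi_{di}}(\Delta_{di}-Q_{di}),\qquad \bar\nu_d=\frac1{N_d}\sum_i\nu_{di},\qquad \hat\delta_{ST}=\langle\bar\nu_1,\bar\nu_0\rangle .\tag{2.6}$$
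Let $\tilde P_d$ be the law of $(Z_d,S_d)$ reweighted by $o_d/E[o_d]$, and let $m_d(A_d)$ be the conditional mean of $U_d$ given $A_d$ under $\tilde P_d$. Then $m=(m_1,m_0)$ minimizes (2.2) among functions of the partial risk-score. Thus $V(m)$ is at most the first-order variance for IPW or for any categorization, and it equals $V_*$ if $f_d^*$ depends only on $A_d$.

Let $\tilde G_d$ be the distribution function of $A_d$ under $\tilde P_d$, and put
$$\omega_d(x)=\inf_g\big\{\|m_d\circ\tilde G_d^{-1}-g\|_{L_2(0,1)}+x\,\mathrm{Lip}(g)\big\},$$
where $g$ ranges over Lipschitz functions. Such functions are dense in $L_2(0,1)$, so $\omega_d(x)\to0$ as $x\to0$ for every population. If $\pi_d\equiv1$, then $m_d$ is irrelevant and we put $\omega_d=0$.

**THEOREM 2.3** Suppose $1\le k_d\le n_d$. The representation (2.4) holds for $\hat\delta_{ST}$ with $f=m$, and $\rho$ again has mean zero and is uncorrelated with both sums. Moreover,
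$$E[\rho^2]\le D+5n^{-3/2}\sqrt{V(m)+D},\qquad D=\frac{5V(m)}{\min(k_1,k_0)}+\sum_d\frac{24\,\omega_d(k_d/n_d)^2+8n_d^{-2}}{n_d}.\tag{2.7}$$

(a) Fix the population and the $\pi_d$, with $V(m)>0$. If $N_1/N_0$ stays bounded away from $0$ and $\infty$, $k_d\to\infty$ and $k_d/N_d\to0$, then $E[\rho^2]=o\{V(m)\}$.

(b) Suppose $Var[U_d]\ge s>0$ and $\omega_d(x)\le Lx$ for $x\ge1/n_d$, for both $d$. If $N\le n^3$ and $k_d=\lfloor n_d/N^{1/3}\rfloor$, then
$$Var[\hat\delta_{ST}]\le V(m)\{1+CN^{1/3}/n\},$$
where $C$ depends only on $L$ and $s$.

Part (a) covers the asymptotic setting of Pal Choudhury *and others* (2017), with no bias and no loss from categorization. The condition on $\omega_d$ in (b) holds if $m_d$ is $L$-Lipschitz on the quantile scale.

The variance can be estimated in the manner of DeLong *and others* (1988). For $\hat\delta_f$ put
$$\hat\phi_{1i}=f_1(Z_{1i})+\frac{R_{1i}}{\pi_{1i}}\{\langle\Delta_{1i},\bar\nu_0\rangle-f_1(Z_{1i})\},$$
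with $\bar\nu_0$ formed from the $Q_{0j}$ of Theorem 2.1. For $\hat\delta_{ST}$ put $\hat\phi_{1i}=\langle\nu_{1i},\bar\nu_0\rangle$. Define $\hat\phi_{0j}$ symmetrically, and let $\hat V=\sum_dN_d^{-2}\sum_i(\hat\phi_{di}-\hat\phi_{d\cdot})^2$, where $\hat\phi_{d\cdot}$ is the group mean.

**THEOREM 2.4** Let $\hat\delta$ be the estimator of Theorem 2.1 or 2.3, let $V>0$ be its first-order variance, and let $\mathcal E$ be the bound in (2.5) or (2.7). Consider any sequence of populations and designs with $N\to\infty$ and $\mathcal E/V\to0$, along which the summands $\phi_{di}/N_d$ satisfy Lindeberg's condition. Then $\hat V/V\to1$ in probability, and $(\hat\delta-\delta_0)/\sqrt{\hat V}$ is asymptotically standard normal.

Lindeberg's condition holds, for example, if $1/N+\max_d\sup|U_d-f_d|/n=o(\sqrt V)$, because the left side bounds every summand.

## 3. Minimax Study

We now show that the order $n^{-3/2}$ cannot be reduced, even for the simplest design and working functions.

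### 3.1 *Minimax Design*

Let the only phase-I covariate be the partial risk-score, $Z_d=A_d\in[0,1]$. Take simple case-control sampling with $\pi_d=n/N_d$, where $n\le N$ and the ratio $N_1/N_0$ is unrestricted. Fix the working functions $f_1^\circ(a)=a$ and $f_0^\circ(a)=1-a$.

Let $\mathcal P$ consist of all populations with $Var[U_d]\ge1/20$ for both $d$. Let $\mathcal P_L\subset\mathcal P$ consist of those with $\omega_d(x)\le Lx$ for $x\ge1/n$. Write $MSE=E[(\hat\delta-\delta_0)^2]$. The infima below are over all estimators, including biased and randomized ones.

### 3.2 *Minimax Results*

**THEOREM 3.1** There are absolute constants $c,C,C_0>0$ such that, for $n\ge C_0$ and $N\ge C_0n^2$,
$$c\,n^{-3/2}\le\inf_{\hat\delta}\sup_{\mathcal P}\Big\{\sqrt{MSE}-\sqrt{V(f^\circ)}\Big\}\le4n^{-3/2}\tag{3.1}$$
and
$$c\min\Big\{\sqrt{N/n^3},\,n\Big\}\le\inf_{\hat\delta}\sup_{\mathcal P}\frac{MSE}{V(f^\circ)}-1\le C\Big\{\sqrt{N/n^3}+N/n^3\Big\}.\tag{3.2}$$

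The smallest possible relative excess therefore has exact order $\sqrt{N/n^3}$ when $C_0n^2\le N\le n^3$.

**COROLLARY 3.2** Let $n\to\infty$ and fix $L\ge8$. The following are equivalent:

(i) $n/N^{1/3}\to\infty$;

(ii) some sequence of estimators satisfies $\limsup\,\sup_{\mathcal P}MSE/V(f^\circ)\le1$;

(iii) some sequence of estimators satisfies $\limsup\,\sup_{\mathcal P_L}MSE/V_*\le1$.

The exponent $3/2$ also governs the integration of an unknown Lipschitz function (see Leluc *and others*, 2023), which makes the threshold in (iii) plausible. That mechanism cannot explain (ii) or Theorem 3.1. There the working functions are given, and the analogous cost for a mean is zero.

## 4. Illustrations

We compare the estimators in two examples. The figures are calculated from the formulas and are not simulated.

*Selection on a covariate outside the score.* Let the partial risk-score be zero, and let $Z_1$ be a fair binary covariate. Take $S_1=2Z_1-1$ and $S_0=0$, so that $\delta_0=1/2$. Sample all controls, and let $\pi_1(1)=3/4$ and $\pi_1(0)=1/4$. The estimator of Pal Choudhury *and others* (2017) keeps the observed comparisons and imputes their weighted mean for the rest. It converges to $3/8+(1/2)(1/2)=5/8$. Their regularity conditions must therefore exclude this design, whereas (2.3) and (2.6) are unbiased under it.

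*A small second phase.* Let $S_d=A_d$ be uniform on $[0,1]$, with $N_d=N$ and $\pi_d=n/N$. Then $f^\circ$ is optimal and $V_*=1/(6N)$. If the last term of (2.3) is omitted, the expansion (S1.6) below shows that the variance is at least $V_*+(1-n/N)^2/(2n^2)$. With a vanishing sampling fraction, that estimator thus needs $n/N^{1/2}\to\infty$ to be efficient, even with perfect working functions. Table 1 gives a numerical comparison.

Table 1. *Variance relative to $V_*$ for $N=10^6$ and $n=10^3$.*

| Estimator | Relative variance |
|---|---|
| IPW (first-order value) | 1000 |
| Deciles of the partial risk-score (first-order value) | 10.99 |
| (2.3) without its last term | at least 3.99 |
| Pair-corrected estimator (2.3) | at most 1.31 |

## 5. Discussion

We have shown that every first-order variance of the form (2.2) is attained in finite samples, up to $4n^{-3/2}$ in standard deviation, and that this order is optimal in general. The upper bounds use only that the comparison kernel is monotone in each score and takes values in $[0,1]$. They therefore also cover the AUC that gives half credit to ties.

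Some questions remain open. The lower bound requires $N\ge C_0n^2$, its constants have not been optimized, and the two sides of (3.2) differ in order when $N/n^3\to\infty$. We have assumed known sampling probabilities and independent selection. Independence matters for the lower bound, which exploits the scarcity of selected case-control pairs with nearly equal scores. Individual matching creates such pairs deliberately and may have a different threshold.

## 6. Supplementary Material

The Supplementary Materials follow the references and contain all proofs.

---

# Supplementary Materials

## 1. Variance of the pair-corrected estimator

We prove Theorem 2.1 and Corollary 2.2. If $\pi_d\equiv1$, every term carrying $o_d$ or $\xi_d$ vanishes and is omitted. The definition of $n$ gives the pointwise bound
$$(1+o_d)/N_d\le1/n.\tag{S1.1}$$

**Step 1: Orthogonality.** Include each subject's donor mark and tie-breaker in its record. Call a variable *centered at $i$* if it depends only on subject $i$, its window and the other group, and has mean zero given all records except that of $i$.

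Variables centered at distinct subjects $i,i'$ of one group are uncorrelated. Indeed, windows are shorter than half the circle, so one of the two subjects, say $i$, lies outside the window of the other. Conditioning on all records except that of $i$ fixes the second variable and leaves the first with mean zero.

The distribution $Q_{di}$ involves subject $i$ only through its index and tie-breaker. Given everything except that subject's selection indicator and mark, $Q_{di}$ is therefore fixed, while $\xi_{di}$ has mean zero and variance $o_d(Z_{di})$.

**Step 2: The donors.** Fix a subject in group $d$. Any member of its window is a donor with probability $p=n_d/N_d$, and the law of $(Z,S)$ among donors is $\tilde P_d$. Thus $M$ is binomial with parameters $\ell$ and $p$, where $\ell+1\ge N_d/2$. The standard bounds for inverse binomial moments give
$$E\frac1{M+1}\le\frac1{(\ell+1)p}\le\frac2{n_d},\qquad E\frac1{(M+1)(M+2)}\le\frac1{(\ell+1)(\ell+2)p^2}\le\frac4{n_d^2}.\tag{S1.2}$$

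Write $\tilde E[X]=E[o_dX]/E[o_d]$, with $o_d$ evaluated at the fixed subject. Under $\tilde E$ and given $M$, the subject and its donors are independent with common law $\tilde P_d$. The subject's position in the sorted list is therefore uniform and independent of the list.

Choose a *partner* uniformly from the other members of the subject's stratum, and denote its variables by primes. Then $Q_d$ is the average of $\Delta_d'$ over this choice. Each ordered pair of distinct positions in a stratum of size $g+1$ has probability $1/\{(M+1)g\}$. This is symmetric, so under $\tilde E$ the partner has law $\tilde P_d$ for each $M\ge1$. When $M=0$, put $\Delta'_d=0$ and $U'_d=0$. Define
$$e_d=E[o_d|U_d-U_d'|]/N_d .$$

**Step 3: Crossing bounds.** For fixed $s,s'$, the function $t\mapsto I(s>t)-I(s'>t)$ has constant sign. Hence
$$\int|I(s>t)-I(s'>t)|\,F_0(dt)=|P[S_0<s]-P[S_0<s']|.\tag{S1.3}$$
Put $h=I(S_1>S_0)$, and let $U_1^*$ be an independent copy of $U_1$. Then (S1.3) gives
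$$E[(h-U_0)^2]=E\,Var[h\mid S_0]\le\tfrac12E|U_1-U_1^*|\le\sqrt{Var[U_1]/2}.$$
Interchanging the groups, and using $N_d\ge n$, we obtain
$$\frac{E[(h-U_{1-d})^2]}{nN_d}\le n^{-3/2}\sqrt{V_d^I/2},\qquad d=0,1.\tag{S1.4}$$

Next let $X$ be $\Delta_0$ or $\Delta_0'$. By Step 2 and (S1.1), the measure $B\mapsto E[o_0X(B)]/N_0$ is at most $F_0/n$. Independence of the groups and (S1.3), with $s'=-\infty$ when $\Delta_1'=0$, imply
$$\frac{E[o_1o_0\,|\langle\Delta_1-\Delta_1',X\rangle|]}{N_1N_0}\le\frac{e_1}n,\qquad \frac{E[o_1|\langle\Delta_1-\Delta_1',\Delta_0\rangle|]}{N_1}=e_1.\tag{S1.5}$$
The same relations hold with the groups interchanged.

**Step 4: The expansion.** Substituting $R/\pi=1+\xi$ in (2.3) gives (2.4) with $\rho=(N_1N_0)^{-1}\sum_{i,j}\rho_{ij}$. Suppressing subject labels on the right,
$$\rho_{ij}=(h-U_1-U_0+\delta_0)+\xi_1(h-U_1)+\xi_0(h-U_0)+\xi_1\xi_0(h-\langle Q_1,Q_0\rangle).\tag{S1.6}$$
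This variable is centered at case $i$ and at control $j$. So $\rho$ has mean zero and is uncorrelated with every function of a single group. By Step 1 and cyclic symmetry, $E[\rho^2]=E[\rho_{11}^2]/(N_1N_0)$. The four terms in (S1.6) are orthogonal, because $\xi_1$ and $\xi_0$ are conditionally independent and centered.

The first term is $h-U_0$ minus its conditional mean given $S_1$. Its second moment is thus at most $E[(h-U_0)^2]$. By (S1.1) and (S1.4), the first and third terms together contribute at most $n^{-3/2}\sqrt{V_1^I/2}$ to $E[\rho^2]$. The second contributes at most $n^{-3/2}\sqrt{V_0^I/2}$.

For the fourth, Jensen's inequality lets us replace $\langle Q_1,Q_0\rangle$ by $\langle\Delta_1',\Delta_0'\rangle$. We have
$$(h-\langle\Delta_1',\Delta_0'\rangle)^2\le|\langle\Delta_1-\Delta_1',\Delta_0\rangle|+|\langle\Delta_1',\Delta_0-\Delta_0'\rangle|.$$
Applying (S1.5) gives
$$E[\rho^2]\le\sum_d\Big\{n^{-3/2}\sqrt{V_d^I/2}+e_d/n\Big\}.\tag{S1.7}$$

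**Step 5: The distance to the partner.** Drop the group subscript on $U$ and $f$. For $M\ge1$,
$$|U-U'|\le|U-f(Z)|+|U'-f(Z')|+|f(Z)-f(Z')|.$$
The values of $f$ are monotone along the sorted list, so their ranges over the strata sum to at most one. Each stratum has at most three members. The last term therefore has conditional mean at most $3/(M+1)$ under $\tilde E$. For $M=0$ we have $|U-U'|\le1\le3/(M+1)$.

Step 2 now yields $\tilde E|U-U'|\le2\tilde E|U-f|+6/n_d$. By the Cauchy–Schwarz inequality and (S1.1),
$$e_d\le2\sqrt{V_d^{II}(f)/n}+6/n^2.$$
Insert this in (S1.7). The four square roots have coefficients whose squares sum to $\frac12+\frac12+4+4=9$. Another use of Cauchy–Schwarz proves (2.5). The last assertion of Theorem 2.1 follows from $Var[\hat\delta_f]=V(f)+E[\rho^2]$. ∎

**Step 6: Fitted working functions.** The estimate on fold $l$ is unbiased given the other folds. The estimate on fold $l+1$ does not involve fold $l$. Hence the three estimates are pairwise uncorrelated. On one fold the first-order variance is $3V(\hat f)$ and the effective size is $n/3$. Theorem 2.1 gives
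$$Var[\hat\delta_{CF}]\le\tfrac13E\Big[\Big(\sqrt{3V(\hat f)}+4(n/3)^{-3/2}\Big)^2\Big]=E\Big[\Big(\sqrt{V(\hat f)}+12n^{-3/2}\Big)^2\Big].$$
Corollary 2.2 follows from Minkowski's inequality and the identity $V(f)=V_*+\sum_dE[o_d(f_d-f_d^*)^2]/N_d$. ∎

## 2. Variance of the stratified estimator

We prove Theorem 2.3. Let $\hat m_{1i}=\langle Q_{1i},F_0\rangle$ and $\hat m_{0j}=\langle F_1,Q_{0j}\rangle$. These are the averages of $U'$ over the choice of partner.

**Step 1: The expansion.** Since $\nu_{di}=\Delta_{di}+\xi_{di}(\Delta_{di}-Q_{di})$, bilinearity gives (2.4) with $f=m$ and $\rho=\rho_1+\rho_0+\Gamma$, where
$$\rho_d=\frac1{N_d}\sum_i\xi_{di}\{m_d(A_{di})-\hat m_{di}\},\qquad\Gamma=\langle\bar\nu_1-F_1,\bar\nu_0-F_0\rangle .$$
The $i$th summand of $\rho_d$ is centered at $i$. It is also uncorrelated with $\phi_{di}(m)$, because under $\tilde E$ the residual $U-m(A)$ has mean zero given the index, tie-breaker and window. The term $\Gamma$ has mean zero given either group.

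Consequently $\rho_1$, $\rho_0$, $\Gamma$ and the two sums in (2.4) have mean zero and are pairwise uncorrelated. Moreover,
$$D_d:=E[\rho_d^2]=\frac{E[o_d(\hat m_d-m_d)^2]}{N_d},\qquad \Lambda_d:=\frac{E[o_d(U_d-\hat m_d)^2]}{N_d}=V_d^{II}(m)+D_d .$$

**Step 2: The pairwise term.** Consider a stratum of size $g+1\ge2$ in which the placement values have sample variance $\tau^2$, with divisor $g$. Averaged over positions and partners, $(U-U')^2$ equals $2\tau^2$ and $(U-\hat m)^2$ equals $(1+1/g)\tau^2$. When $M=0$ the two squares coincide. Hence $\tilde E(U-U')^2\le2\tilde E(U-\hat m)^2$, and so $e_d\le\sqrt{2\Lambda_d/n}$.

As in Section 1, $E[\Gamma^2]=E\langle\nu_{11}-F_1,\nu_{01}-F_0\rangle^2/(N_1N_0)$. Expanding in $1,\xi_1,\xi_0,\xi_1\xi_0$ gives four orthogonal terms.

- The first contributes at most $n^{-3/2}\sqrt{V_1^I/2}$, by (S1.4).
- In the second and third, drop the centering by $F_0$ or $F_1$, which can only increase the second moment. Jensen's inequality and (S1.5) then bound their contributions by $e_1/n$ and $e_0/n$.
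- For the fourth, put $a=\langle\Delta_1-\Delta_1',\Delta_0\rangle$ and $a'=\langle\Delta_1-\Delta_1',\Delta_0'\rangle$. These lie in $[-1,1]$ and satisfy $aa'\ge0$, so $(a-a')^2\le|a|+|a'|$. By Jensen's inequality and (S1.5), the contribution is at most $2e_1/n$.

Since $\frac12+18+2<25$, the Cauchy–Schwarz inequality gives
$$E[\Gamma^2]\le n^{-3/2}\Big\{\sqrt{V_1^I/2}+3\sqrt{2\Lambda_1}+\sqrt{2\Lambda_0}\Big\}\le5n^{-3/2}\sqrt{V(m)+D_1+D_0}.$$

**Step 3: The regression error.** It remains to show $D_1+D_0\le D$. Work in group $d$ under $\tilde E$. Let $\sigma^2(A)$ be the conditional variance of $U$ given $A$, and put $\tilde v=\tilde E\sigma^2(A)$. Given $M$, the indices and the tie-breakers, the donors' residuals are independent and centered. If $g+1$ is the size of the subject's stratum, then
$$\tilde E\{\hat m-m(A)\}^2\le\tilde E[\sigma^2(A')/g;\,M\ge1]+\tilde E[\{m(A')-m(A)\}^2;\,M\ge1]+P[M=0].$$
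We have $g\ge\min(k_d,M)$, so $1/g\le1/k_d+2/(M+1)$. By (S1.2) and $k_d\le n_d$, the first term is at most $5\tilde v/k_d$. The second bound in (S1.2) gives $P[M=0]\le8/n_d^2$.

For the middle term, put $T=\tilde G(A-)+\upsilon\{\tilde G(A)-\tilde G(A-)\}$, where $\upsilon$ is the tie-breaker. Then $T$ is uniform, $A=\tilde G^{-1}(T)$ almost surely, and $T$ is nondecreasing along the sorted list. A subject and its partner are at most $2k_d$ positions apart. The beta law of uniform spacings gives
$$\tilde E[(T-T')^2;\,M\ge1]\le E\frac{2k_d(2k_d+1)}{(M+2)(M+3)}\le\frac{24k_d^2}{n_d^2}.$$
Both $T$ and $T'$ are uniform given $M\ge1$. For any Lipschitz function $b$, the square root of the middle term is therefore at most
$$2\|m\circ\tilde G^{-1}-b\|_{L_2}+\sqrt{24}\,(k_d/n_d)\,\mathrm{Lip}(b).$$
So the middle term is at most $24\,\omega_d(k_d/n_d)^2$. Multiply the three bounds by $E[o_d]/N_d\le1/n_d$, and note that $E[o_d]\tilde v/N_d=V_d^{II}(m)$. This proves (2.7).

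**Step 4: The two consequences.** In (a), $n_d$ has order $N$ and $V(m)$ has order $1/N$. Since $\omega_d(k_d/n_d)\to0$, the bound (2.7) is $o(1/N)$.

In (b), put $r=N^{1/3}/n\le1$. Then $1/k_d\le2r$, $1/n_d\le k_d/n_d\le N^{-1/3}$ and $V(m)\ge s/N$. These give $D\le CrV(m)$. Finally $n^{-3/2}=r^{3/2}N^{-1/2}$, so the remaining term in (2.7) is also at most $CrV(m)$. ∎

## 3. Estimation of the variance

We prove Theorem 2.4. For either estimator, $\hat\phi_{di}$ equals $\phi_{di}+r_{di}$ plus a quantity that does not depend on $i$, with $r_{di}$ as follows.

For $\hat\delta_f$, take $r_{1i}=(1+\xi_{1i})\langle\Delta_{1i},\bar\nu_0-F_0\rangle$. Orthogonality over controls, together with (S1.1), (S1.4) and (S1.5), gives
$$\frac{E[r_{1i}^2]}{N_1}\le\frac{E[(h-U_1)^2]+E[o_0\langle\Delta_1,\Delta_0-Q_0\rangle^2]}{nN_0}\le n^{-3/2}\sqrt{V_0^I/2}+\frac{e_0}n .$$
With the symmetric bound for controls, $\sum_dE[r_{d1}^2]/N_d$ is at most the right side of (S1.7), and hence at most $\mathcal E$.

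For $\hat\delta_{ST}$, take $r_{1i}=\xi_{1i}\{m_1(A_{1i})-\hat m_{1i}\}+\langle\nu_{1i}-F_1,\bar\nu_0-F_0\rangle$, and symmetrically for controls. Orthogonality gives $\sum_dE[r_{d1}^2]/N_d=D_1+D_0+2E[\Gamma^2]\le2\mathcal E$.

Put $W=\sum_{d,i}\phi_{di}^2/N_d^2$. Subtracting group means is an orthogonal projection, so the triangle inequality gives
$$E\big[(\sqrt{\hat V}-\sqrt W)^2\big]\le\sum_d\Big\{\frac{E[r_{d1}^2]}{N_d}+\frac{Var[\phi_d]}{N_d^2}\Big\}\le2\mathcal E+\frac VN=o(V).$$
Fix $\epsilon>0$. The part of $W/V$ coming from summands with $|\phi_{di}|/N_d\le\epsilon\sqrt V$ has variance at most $\epsilon^2$. The rest has mean tending to zero, by Lindeberg's condition. Since $E[W]=V$, both $W/V$ and $\hat V/V$ tend to one in probability. Normality follows from (2.4), $E[\rho^2]=o(V)$ and the Lindeberg–Feller theorem. ∎

## 4. Additional details of the minimax study

Theorem 3.1 and Corollary 3.2 follow from the next lemma. Its proof combines the integration by parts behind the van Trees inequality (Gill and Levit, 1995) with a random-sign mixture of the kind used for quadratic functionals (Bickel and Ritov, 1988; Robins *and others*, 2009). Throughout, $c$ and $C$ denote positive absolute constants.

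**LEMMA S.1** There is an absolute constant $C_1$ with the following property. Let $n\ge1$, and let $K$ be an integer with
$$C_1\sqrt n\le K\le\min\{n^2,\,N/(C_1n^{3/2})\}.\tag{S4.1}$$
Then there is a prior on $\mathcal P$ under which the mean $\bar V$ of $V(f^\circ)$ is at most $C\{1/N+1/(nK^2)\}$, and every estimator has Bayes risk at least $\bar V+c/(Kn^2)$.

### 4.1 *Proof of the lemma*

**Step 1: The populations.** Define distributions $q_1,q_0$ and functions $\chi,\psi$ on $\{0,\dots,6\}$ by the following table.

| $y$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $q_1$ | 1/6 | 0 | 1/3 | 0 | 1/3 | 0 | 1/6 |
| $q_0$ | 0 | 1/4 | 0 | 1/2 | 0 | 1/4 | 0 |
| $\chi$ | 1 | −1 | −1 | 1 | 1 | −1 | −1 |
| $\psi$ | −1/2 | 1/3 | −1/4 | 0 | 1/4 | −1/3 | 1/2 |

The four distributions $q_d(1\pm\chi)$ are Efron's nontransitive dice (Gardner, 1970). Direct calculation gives three facts:

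- The functions $\chi$, $\psi$ and $\chi\psi$ have mean zero under each $q_d$. The second moments of $\psi$ are $v_1=1/8$ and $v_0=1/18$.
- Under $q_1\times q_0$, the probability that the case wins, given that either subject shows $y$, is $1/2+\psi(y)$.
- $\langle q_1\chi,q_0\rangle=\langle q_1,q_0\chi\rangle=0$ and $\langle q_1\chi,q_0\chi\rangle=1/6$.

Define positive numbers $w,u,t$ by
$$w^2=\sqrt n/N,\qquad u^2=n^{-1/2},\qquad t^4=K/(8n^2).$$
Under the prior, all the following parameters are independent. The variables $\gamma_d/w$ and $\theta_d/u$ have density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$, whose Fisher information is 10. The variables $\zeta,s_1,\dots,s_K$ are uniform signs. Put $s_{1j}=s_j$ and $s_{0j}=\zeta s_j$.

Let $x_j=(j-\frac12)/K$. A subject of group $d$ falls in cell $j$, meaning $A_d=x_j$, with probability
$$p_{dj}=\{1+\gamma_d(x_j-\tfrac12)\}/K.$$
Its full score is $S_d=x_j+Y/(7K)$, where $Y$ has distribution
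$$q_{dj}=q_d\,(1+ts_{dj}\chi)(1+\theta_d\psi).$$
A subject in a higher cell always has a higher score. Therefore
$$\delta_0=\sum_{j>j'}p_{1j}p_{0j'}+\sum_jp_{1j}p_{0j}\langle q_{1j},q_{0j}\rangle .\tag{S4.2}$$
For each fixed $j$, the four objects $p_{1j},p_{0j},q_{1j},q_{0j}$ are independent under the prior. Their means are $1/K,1/K,q_1,q_0$. From now on, $E$ includes averaging over the prior.

**Step 2: The first-order variance.** A case in cell $j$ showing $y$ has placement value
$$U_1(j,y)=\sum_{j'<j}p_{0j'}+p_{0j}\sum_{y'<y}q_{0j}(y').$$
Its prior mean is $x_j+\psi(y)/K$, and it differs from that mean by at most $\eta=w+(t+u)/K$. It is independent of the probability $p_{1j}q_{1j}(y)$ of that outcome. The same holds for controls, with $1-x_j$ in place of $x_j$.

Put $\sigma^2=K^{-1}\sum_j(x_j-\frac12)^2=(1-K^{-2})/12$. Taking $C_1$ large makes $w$ and $1/K$ small, so every $Var[U_d]$ is close to $1/12$. The prior is then supported on $\mathcal P$. The preceding paragraph also gives
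$$E(U_d-f_d^\circ)^2\le v_d/K^2+\eta^2,\qquad E(U_d-\tfrac12)^2\le\sigma^2+v_d/K^2+\eta^2.$$
Since $(1+o_d)/N_d=1/n$, it follows that
$$\bar V\le V^\dagger+\frac{2\eta^2}n,\qquad V^\dagger=\sum_d\Big\{\frac{\sigma^2}{N_d}+\frac{v_d}{nK^2}\Big\}.\tag{S4.3}$$
This implies the asserted upper bound on $\bar V$.

**Step 3: Five orthogonal directions.** By Jensen's inequality we may assume that $\hat\delta$ is nonrandomized. The sample space is finite. The likelihood factors into separate functions of $\gamma_1,\gamma_0,\theta_1,\theta_0$ and $(\zeta,s_1,\dots,s_K)$. These five blocks are therefore independent given the data.

For each continuous parameter $\vartheta$, let $H_\vartheta$ be the derivative in $\vartheta$ of the logarithm of prior times likelihood. Let $H_\zeta=\zeta-E[\zeta\mid\text{data}]$. Each of these five variables depends on the data and one block, and has posterior mean zero. They are thus orthogonal, and Bessel's inequality gives
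$$E(\hat\delta-\delta_0)^2\ge\sum_H\frac{\{E[(\hat\delta-\delta_0)H]\}^2}{E[H^2]}.\tag{S4.4}$$

Integration by parts gives $E[(\hat\delta-\delta_0)H_\vartheta]=E[\partial\delta_0/\partial\vartheta]$. By (S4.2) and the independence noted after it, this equals $\sigma^2$ for $\gamma_1$, $-\sigma^2$ for $\gamma_0$, and $v_d/K$ for $\theta_d$.

If $X$ is symmetric with $|X|\le a/2\le1/2$, then $E(1+X)^{-1}=E(1-X^2)^{-1}\le1+a^2$. Applying this to the Fisher information of one subject gives
$$E[H_{\gamma_d}^2]\le N_d\sigma^2(1+w^2)+10/w^2,\qquad E[H_{\theta_d}^2]\le nv_d(1+u^2)+10/u^2.$$
Using $1/(1+x)\ge1-x$ and $n\le N$, we find that the four continuous parameters contribute at least
$$V^\dagger-C\Big\{\frac1{N\sqrt n}+\frac1{n^{3/2}K^2}\Big\}\tag{S4.5}$$
to (S4.4).

**Step 4: The effect of $\zeta$.** The variable $H_\zeta$ depends only on $\zeta$, the cells, the selection indicators and the observed signs $\chi(Y)$. A sign in cell $j$ has mean $ts_{dj}$ whatever the value of $\theta_d$. So $(\theta_1,\theta_0)$ is independent of all these variables jointly with the other parameters.

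As (S4.2) is affine in each $\theta_d$, we may put $\theta_1=\theta_0=0$ when computing $E[\delta_0H_\zeta]$. By Step 1, $\delta_0$ then equals a function of $(\gamma_1,\gamma_0)$ plus $(t^2\zeta/6)\sum_jp_{1j}p_{0j}$. The last sum is at least $1/(2K)$. Posterior independence therefore gives
$$|E[(\hat\delta-\delta_0)H_\zeta]|\ge\frac{t^2}{12K}E[H_\zeta^2].\tag{S4.6}$$

**Step 5: The data do not reveal $\zeta$.** Condition on the cells and selection indicators, whose law does not involve $(\zeta,s_1,\dots,s_K)$. Given $\zeta$, the observed signs in different cells are independent.

Suppose cell $j$ contains $a_j$ selected cases and $b_j$ selected controls. Put $g_\pm=\prod\{1\pm t\chi(Y)\}$ over those cases, and define $g_\pm'$ similarly over the controls. Relative to the uniform law, the signs in this cell have density $L_\zeta=\frac12(g_+g'_\zeta+g_-g'_{-\zeta})$. Hence
$$(\sqrt{L_+}-\sqrt{L_-})^2\le\frac{(L_+-L_-)^2}{L_++L_-}=\frac12\,\frac{(g_+-g_-)^2}{g_++g_-}\,\frac{(g'_+-g'_-)^2}{g'_++g'_-}.$$
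For the case factor,
$$\int\frac{(g_+-g_-)^2}{g_++g_-}\le2\int(\sqrt{g_+}-\sqrt{g_-})^2=4\{1-(1-t^2)^{a_j/2}\}\le4a_jt^2,$$
and the control factor is bounded in the same way. Thus $\int\sqrt{L_+L_-}\ge1-4a_jb_jt^4$.

Let $\mathbf L_\pm$ be the products of these densities over the cells. Their affinity $\mathcal A=\int\sqrt{\mathbf L_+\mathbf L_-}$ is at least $1-4t^4\sum_ja_jb_j$. Since $E\sum_ja_jb_j=n^2/K$, we have $E[\mathcal A]\ge1/2$.

The conditional mean of $H_\zeta^2$ is $\int2\mathbf L_+\mathbf L_-/(\mathbf L_++\mathbf L_-)$. By Cauchy–Schwarz this is at least $\mathcal A^2$. Hence $E[H_\zeta^2]\ge1/4$. By (S4.6), the fifth term in (S4.4) is at least
$$\frac{t^4}{576K^2}=\frac1{4608\,Kn^2}.$$

**Step 6: Conclusion.** We have $\eta^2\le3\{w^2+(t^2+u^2)/K^2\}$ and $t^2\le\sqrt K/n$. Combining (S4.3), (S4.5) and Step 5 gives
$$E(\hat\delta-\delta_0)^2-\bar V\ge\frac1{Kn^2}\Big[\frac1{4608}-C\Big\{\frac{Kn^{3/2}}N+\frac{\sqrt n}K+\frac1{\sqrt K}\Big\}\Big].$$
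By (S4.1), the expression in braces is at most $2/C_1+C_1^{-1/2}$. A sufficiently large $C_1$ proves the lemma. ∎

### 4.2 *Proof of Theorem 3.1*

The upper bounds follow from Theorem 2.1 and $V(f^\circ)\ge1/(20N)$. They hold for all $n\le N$. For the lower bounds, both choices of $K$ below satisfy (S4.1) when $C_0$ is large. Both have $nK^2\le N$, so $\bar V\le C/(nK^2)$.

For (3.1), take $K=\lfloor\min\{\sqrt{N/n},n\}\rfloor$ and put $\kappa=c/(Kn^2)$. Then $\bar V+\kappa\le C/(nK^2)$, so
$$\sqrt{\bar V+\kappa}-\sqrt{\bar V}\ge\frac{\kappa}{2\sqrt{\bar V+\kappa}}\ge c\,n^{-3/2}.$$
Suppose that $\sqrt{MSE}\le\sqrt{V(f^\circ)}+x$ throughout $\mathcal P$, with $x\ge0$. Minkowski's inequality bounds the Bayes risk by $(\sqrt{\bar V}+x)^2$. The lemma then forces $x\ge cn^{-3/2}$.

For (3.2), take $K=\lfloor\min\{\sqrt{N/n},n^2\}\rfloor$. The supremum of $MSE/V(f^\circ)$ is at least the Bayes risk divided by $\bar V$, which is at least $1+cK/n$. ∎

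### 4.3 *Proof of Corollary 3.2*

Here $Z_d=A_d$, so $V(m)=V_*$. Theorems 2.1 and 2.3(b) show that (i) implies (ii) and (iii).

If (i) fails, then $N\ge\epsilon n^3$ along a subsequence, for some $\epsilon>0$. Take $K=\lceil n\rceil$, which eventually satisfies (S4.1). The lemma gives $\bar V\le C(1+1/\epsilon)n^{-3}$ and Bayes risk at least $\bar V+cn^{-3}$. Thus (ii) fails.

Since $V_*\le V(f^\circ)$, statement (iii) also fails once we check that the prior is supported on $\mathcal P_8$. All cell probabilities lie between $1/(2K)$ and $2/K$. Put $\mu=m_d\circ\tilde G_d^{-1}$, and let quantile levels $z\le z'$ fall in cells $j\le j'$. Then
$$z'-z\ge\frac{j'-j-1}{2K},\qquad|\mu(z')-\mu(z)|\le\frac{2(j'-j+1)}K\le4(z'-z)+\frac4n .$$
The function $g(z)=\inf_{z'}\{\mu(z')+4|z-z'|\}$ is therefore 4-Lipschitz and within $4/n$ of $\mu$. Hence $\omega_d(x)\le4/n+4x\le8x$ for $x\ge1/n$. ∎
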